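# Information Gathering in Networks without the Maximum-Degree Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

How many nodes must we select to gather information from a network that is visible only near the nodes already selected? Singla et al. (2015) bounded the cost of exploration by a multiple of $\gamma_c\ln\Delta$, where $\gamma_c$ is the connected domination number and $\Delta$ is the maximum degree. We give a polynomial-time algorithm with one-hop visibility whose exploration cost is at most $(\ln\min\{\Delta,\sigma\}+7)\gamma^*$ in expectation. Here $\gamma^*\le\gamma_c$ is the fractional domination number, and $\sigma$ is the size of a smallest tree joining the initial node to an optimal set. A lower bound shows that the dependence on $\sigma$ is optimal up to the additive constant. With unlimited computation, we bound the cost by the domination number times a doubly logarithmic factor for one-hop visibility, and times a constant for two-hop visibility.

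## 1 Introduction

Someone looking for experts in a social network can see their friends and their friends' friends, and little else. Each person they recruit may contribute knowledge, open up a new part of the network, or do neither. *How much does this limited view have to cost?*

**Information gathering.** Singla et al. (2015) model the task as growing a connected set $S$ until a submodular utility reaches a $1-\beta$ fraction of a quota. Their algorithm NetExp explores with probability $\epsilon$ and otherwise adds the most useful accessible node. If $O$ is a smallest set meeting the quota, their main guarantee is

$$\mathbb E|S|\le \frac{(c+2\ln\Delta)\,\gamma_c}{\epsilon}+\frac{|O|\ln(1/\beta)}{1-\epsilon},$$

with $c=2$ for two-hop visibility and $c=4$ for one-hop visibility.

**The cost of a backbone.** The first term pays for a connected dominating set of the whole network. Such a set is NP-hard to approximate within $\ln\Delta-O(\ln\ln\Delta)$ (Chlebík and Chlebíková 2008), so better backbone algorithms cannot remove the factor $\ln\Delta$. The task, however, only requires access to $O$. We show how to take advantage of this without knowing where $O$ is.

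### 1.1 Overview of our approach

Our algorithm DualExp keeps a weight for each unreached node, which falls as the node is given chances to be reached. It always works on the visible nodes of largest weight, making random choices from a covering linear program and its dual. Our contributions are:

- **A bound independent of the maximum degree.** In polynomial time and with one-hop visibility, we replace $(c+2\ln\Delta)\gamma_c$ by $(\ln\min\{\Delta,\sigma\}+7)\gamma^*$. For a bounded number of experts in an $n$-node network of logarithmic diameter, the coefficient is at most $\ln\ln n+O(1)$.
- **Sublogarithmic bounds with unlimited computation.** Relative to $\gamma_c$, the coefficient falls to $\log_2\log_2\min\{\Delta,\sigma\}+O(1)$ with one hop, and to $6$ with two hops.
- **A matching lower bound.** The coefficient $\ln\sigma-O(1)$ is necessary relative to $\gamma^*$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it is also necessary relative to $\gamma_c$ for polynomial-time policies.

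## 2 Related Work

**Domination with local knowledge.** Guha and Khuller (1998) gave a two-hop algorithm for connected domination with ratio $2(1+H_\Delta)$, where $H_k$ is the $k$th harmonic number. Borgs et al. (2012) obtained a logarithmic ratio with one hop by following each greedy choice with a random newly exposed neighbor. NetExp builds on these two algorithms.

The strongest later results we know are due to Khuller and Yang (2016). They achieve $\ln\Delta+O(1)$ with two hops. With one hop they achieve $H_\Delta+2\sqrt{H_\Delta}+1$, by taking the random neighbor only occasionally. Run to completion, our explorer has ratio $\ln\Delta+7$, which removes the square-root term.

Two qualifications apply. The earlier one-hop algorithms need only the *number* of new neighbors of each accessible node, whereas we use their identities, which the model of Singla et al. provides. Also, the two-hop bound of Khuller and Yang has a smaller additive constant than ours. In polynomial time we improve on it when $\sigma$ is well below $\Delta$ or $\gamma^*$ is well below $\gamma_c$.

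**Covering by sampling.** We borrow the random neighbor from Borgs et al., its occasional use from Khuller and Yang, and the charging of neighborhoods from Lovász (1975) and Guha and Khuller. Sampling from a fractional cover is standard; see, for example, the exponential clocks of Buchbinder, Naor and Schwartz (2013). Sen and Muralidhara (2012) sample elements to find hidden sets. The dichotomy in Section 4.4 is similar in spirit to the learn-or-cover argument of Gupta, Kehne and Levin (2021).

## 3 Problem Statement

**Network and utility.** The network $G=(V,E)$ is connected and undirected, with $n$ nodes. We write $N(v)$ and $N[v]$ for open and closed neighborhoods, and $N[S]=\bigcup_{v\in S}N[v]$. For a function $b$ on nodes, $b(U)=\sum_{u\in U}b(u)$.

The utility $f$ is nonnegative, monotone and submodular. Both $G$ and $f$ are fixed in advance. A policy starts from $S=\{v^o\}$ and adds one node of $N[S]\setminus S$ at a time until $f(S)\ge(1-\beta)Q$, where $0<\beta<1$. We assume that $f(V)\ge Q$ and that $\{v^o\}$ does not already suffice.

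**Local visibility.** The policy sees the neighborhood of every node within distance $l_{deg}$ of $S$. Throughout, $l_{val}=1$: it can evaluate $f(S\cup\{v\})$ for $v\in N[S]$.

**Parameters.** Let $\gamma$ and $\gamma_c$ be the minimum sizes of a dominating set and of a connected dominating set. Let

$$\gamma^*=\min\{x(V):x\ge0,\ x(N[u])\ge1\text{ for all }u\in V\},$$

so that $\gamma^*\le\gamma\le\gamma_c$.

Fix a smallest set $O$ with $f(O)\ge Q$. Let $R$ be the largest distance from $v^o$ to a node of $O$. Let $\sigma$ be the minimum size of a connected set containing $O\cup\{v^o\}$, so that $\sigma\le1+R|O|$. Our algorithms know none of these parameters.

## 4 Our Algorithm DualExp

### 4.1 Overview of basic approach

**Why greedy exploration is slow.** The *network of a set system* has a node for each set and each element. It joins $v^o$ to every set, and every set to its elements.

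Consider the classical bad example for greedy covering. Its sets are disjoint groups of sizes $2,4,\dots,2^k$, together with two complementary sets that each contain half of every group. Put all the utility on one element of the smallest group. Then $\gamma_c\le3$ and $\sigma=3$. Yet one-hop greedy exploration selects all $k=\Omega(\log\Delta)$ groups before that element becomes accessible, with or without random neighbors.

**Giving every node a chance.** Sampling from a fractional cover reaches each element at a guaranteed rate, however small its group. The difficulty is that the nodes of a good cover may not be accessible yet. We reach them by also selecting nodes drawn from the dual solution. These extra selections become rarer as the weights decrease, so that they contribute only an additive constant to the coefficient.

### 4.2 Interleaving exploration and exploitation

An *explorer* grows a connected set $X$ from $\{v^o\}$ in rounds, without consulting $f$. A node is *dominated* if it lies in $N[X]$. The *accessible* nodes are $A=N[X]\setminus X$. The *frontier* $F$ consists of the nodes at distance exactly two from $X$. The explorer halts when $F=\emptyset$, that is, when $X$ dominates $G$. With $l_{deg}=1$, all edges between $A$ and $F$ are visible.

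We turn an explorer into a policy as NetExp does. Fix $0<\epsilon<1$. Until $f(S)\ge(1-\beta)Q$, each iteration takes one of two actions:

- **Explore**, with probability $\epsilon$: add the explorer's next node to $S$, unless it is already there.
- **Exploit**, otherwise: add the node of $N[S]\setminus S$ with the largest marginal utility.

The explorer maintains its own set $X\subseteq S$ and ignores the other selected nodes. After it halts, every action is Exploit.

### 4.3 Algorithm DualExp

DualExp uses the following explorer. Every node $u$ starts with weight $w(u)=1$. While $F\ne\emptyset$, a round proceeds as follows.

1. Let $\omega$ be the largest weight on $F$, and let $W$ be the set of frontier nodes of that weight. Let $\omega'$ be the largest weight on $F\setminus W$, or $0$ if $W=F$.
2. Compute optimal solutions $x\in\mathbb R_{\ge0}^A$ and $y\in\mathbb R_{\ge0}^W$ of the dual pair
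$$\min\{x(A):x(N(u)\cap A)\ge1\ \ \forall u\in W\},$$
$$\max\{y(W):y(N(v)\cap W)\le1\ \ \forall v\in A\}.$$
Let $L\ge1$ be their common value, and set $q=\min\{1/L,\ 1-\omega'/\omega\}$.
3. Choose at most one node of $A$, choosing $v$ with probability $qx_v$.
4. If $v$ is chosen, add it to $X$. Draw a *witness* $u\in N(v)\cap W$ with probability $y_u$. With probability $\sqrt\omega$, add $u$ to $X$ as well.
5. Multiply by $1-q$ the weight of each node of $W$ that remains undominated.

Step 4 is well defined because complementary slackness gives $y(N(v)\cap W)=1$ whenever $x_v>0$.

### 4.4 Exploring with unlimited computation

Our second explorer, GameExp, samples whole sets of nodes. Every node starts at *level* $0$. Put $p_j=2^{-j}$ and $\delta_j=2^{-2^j-2}$.

At the start of a round, let $j$ be the smallest level on $F$, and let $W$ be the set of frontier nodes at that level. The round consists of trials $i=0,1,2,\dots$. In trial $i$, let $W'$ be the undominated part of $W$, and let $\mathcal I$ be the family of sets of at most $i$ currently accessible nodes.

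- If some distribution on $\mathcal I$ dominates each node of $W'$ with probability at least $1-\delta_j$, draw a set from it and add that set to $X$. Raise the remaining undominated nodes of $W$ to level $j+1$, and end the round.
- Otherwise the trial *fails*. By the minimax theorem, there is a distribution $\mu$ on $W'$ with $\mu(W'\setminus N[I])>\delta_j$ for all $I\in\mathcal I$. With probability $p_j$, draw $u\sim\mu$ and add to $X$ an accessible neighbor of $u$, followed by $u$.

Trial $i=|W|$ cannot fail, so every round ends. GameExp also needs only $l_{deg}=1$.

## 5 Performance Analysis

All proofs are in the appendices.

### 5.1 Upper bounds

**Theorem 1.** *Let $l_{deg}=l_{val}=1$ and $B(K)=(\ln K+7)\gamma^*$. DualExp runs in expected polynomial time and returns a connected set $S\ni v^o$ with $f(S)\ge(1-\beta)Q$. It satisfies both*

$$\mathbb E|S|\le\frac{B(\min\{\Delta,\sigma\})}{\epsilon}+\frac{\lceil|O|\ln(1/\beta)\rceil}{1-\epsilon}\tag{1}$$

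*and*

$$\mathbb E|S|\le\frac{B(2R/\beta)}{\epsilon}+\frac{\lceil|O|\ln(2/\beta)\rceil}{1-\epsilon}.\tag{2}$$

*Its explorer, run to completion, returns a connected dominating set of expected size at most $B(\Delta)$.*

The exploitation term in (1) is that of Singla et al., with the rounding made explicit. In (2), the coefficient of $\gamma^*$ depends on neither $\Delta$ nor $|O|$.

Without a limit on computation, the dependence on these parameters improves exponentially.

**Theorem 2.** *For $l_{deg}=1$, the size bounds of Theorem 1 hold for GameExp with*

$$B(K)=\big(\log_2\log_2(2K)+136\big)\,\gamma.$$

*For $l_{deg}=2$, they hold for a deterministic explorer with $B(K)=6\gamma$.*

### 5.2 Lower bounds

**Theorem 3.** *Fix an integer $K\ge1$ and constants $0\le\lambda<H_K$ and $c$. Consider the instances with $|O|=K$, $\sigma\le2K+1$, $R=2$ and $\beta=1/(K+1)$. Let $l_{val}=1$, and allow the policy to see all of $G$.*

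*(a) No policy has $\mathbb E|S|\le\lambda\gamma^*+c$ on all these instances.*

*(b) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no policy running in expected polynomial time has $\mathbb E|S|\le\lambda\gamma_c+c$ on all these instances.*

With $\epsilon$ close to $1$, bound (1) has this form for every $\lambda>\ln(2K+1)+7$. Since $H_K>\ln(2K+1)-1$, the best possible coefficient is determined to within an additive $8$.

## 6 Conclusions and Future Work

With one-hop visibility, the logarithmic factor in the exploration cost can be tied to the size of the task rather than to the maximum degree. Relative to $\gamma_c$, Theorems 2 and 3 show that the remaining logarithm is a computational barrier.

We have not determined whether unlimited computation allows a constant coefficient with one hop. Our lower bound also does not address the dependence on $R$ in (2). The results are theoretical, and an empirical comparison with NetExp remains to be done.

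## A Proof of Theorem 1

Call an explorer *$B$-bounded* if it has the following two properties.

- **(E1)** Its final set has expected size at most $B(\Delta)$.
- **(E2)** Let $K\ge1$, and fix any $b:V\to\mathbb R_{\ge0}$ with $b(V)\le K$. At the first boundary between rounds at which $b(F)<1$, counting the start and the end of the run, $\mathbb E|X|\le B(K)$.

The function $b$ appears only in the analysis.

### A.1 Analyzing the Exploit actions

**Lemma 1.** *The policy obtained from a $B$-bounded explorer satisfies (1) and (2).*

*Proof.* Consider a moment of the explorer's run at which $|X|=T$ and a set $O'\subseteq O$ is dominated. From then on, submodularity implies that each Exploit action gains at least $(f(O')-f(S))/|O|$, as in Nemhauser, Wolsey and Fisher (1978). Explore actions never decrease $f$. Hence $r$ further Exploit actions give

$$f(S)\ge(1-e^{-r/|O|})f(O').$$

The explorer's run is independent of the coins that choose the actions. Conditional on that run, reaching this moment takes $(T-1)/\epsilon$ iterations in expectation. The $r$ Exploit actions take at most $r/(1-\epsilon)$ more in expectation. Each iteration adds at most one node. So if these actions always suffice to reach $(1-\beta)Q$, then

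$$\mathbb E|S|\le1+\frac{\mathbb ET-1}{\epsilon}+\frac r{1-\epsilon}\le\frac{\mathbb ET}{\epsilon}+\frac r{1-\epsilon}.\tag{3}$$

We also use the following observation. A connected set that contains $v^o$ and an undominated node must meet $F$, since it contains an undominated node adjacent to a dominated one.

*Bound (1).* Take $O'=O$ and $r=\lceil|O|\ln(1/\beta)\rceil$. By (E1), we can choose the moment so that $\mathbb ET\le B(\Delta)$. Alternatively, let $b$ be the indicator of a connected set of size $\sigma$ containing $O\cup\{v^o\}$. When $b(F)<1$, this whole set is dominated. By (E2), we can therefore also choose the moment so that $\mathbb ET\le B(\sigma)$. Now apply (3).

*Bound (2).* Write $O=\{o_1,o_2,\dots\}$ and

$$a_i=f(\{o_1,\dots,o_i\})-f(\{o_1,\dots,o_{i-1}\}).$$

Then $\sum_i a_i\le f(O)$. By submodularity, $f(O')\ge f(O)-\sum_{o_i\notin O'}a_i$ for every $O'\subseteq O$.

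Let $\Pi_i$ be the node set of a shortest path from $v^o$ to $o_i$, with $v^o$ removed. Put

$$b=\frac{2}{\beta f(O)}\sum_i a_i\mathbf 1_{\Pi_i},$$

so that $b(V)\le2R/\beta$. At the first boundary with $b(F)<1$, let $O'$ be the dominated part of $O$. For every $o_i\notin O'$, the set $\Pi_i$ meets $F$. Thus $\sum_{o_i\notin O'}a_i<\beta f(O)/2$, and $f(O')\ge(1-\beta/2)Q$.

With $r=\lceil|O|\ln(2/\beta)\rceil$, the utility reaches $(1-\beta/2)^2Q\ge(1-\beta)Q$. Now apply (E2) and (3). ∎

### A.2 Analyzing the Explore actions

We show that the explorer of Section 4.3 is $B$-bounded for $B(K)=(\ln K+7)\gamma^*$. Probabilities and expectations concerning one round are conditional on its past. A prime on a potential denotes its value after the round.

We repeatedly use a standard fact. If a nonnegative potential decreases in conditional expectation by at least $c_t\ge0$ in round $t$, then $\mathbb E\sum_t c_t$ is at most its initial value.

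**Lemma 2.** *In each round:*

1. *Each $u\in W$ becomes dominated with probability at least $q$.*
2. *Each $u\in W$ is the witness with probability exactly $qy_u$.*
3. *Each node that starts the round in $F$ and remains undominated ends it with weight at most $(1-q)\omega$.*

*Proof.* Step 3 chooses a neighbor of $u$ with probability $q\,x(N(u)\cap A)\ge q$. The probability that $u$ is the witness is $qy_u\,x(N(u)\cap A)$, which equals $qy_u$ by complementary slackness. The last statement follows from Step 5 and $\omega'\le(1-q)\omega$. ∎

If $q=1$, all of $W$ becomes dominated. Hence undominated nodes always have positive weight.

Charge one unit to $v^o$, and charge the one or two nodes added in a round to that round's witness. The total charge equals $|X|$. We fix a node $z$ and bound the charge on $N[z]$, first before and then after $z$ becomes dominated.

**Lemma 3.** *The rounds that start with $z$ undominated put expected charge at most $4$ on $N[z]$.*

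*Proof.* The charge is the number of witnesses in $N[z]$, plus the number of those witnesses that are added to $X$. The second number is at most $1$, because adding such a witness dominates $z$.

A witness always becomes dominated. So after the first witness in $N[z]$, the node $z$ is dominated or lies in $F$. The rounds that start with $z$ undominated and outside $F$ therefore contribute at most one witness.

It remains to show that the rounds starting with $z\in F$ contribute at most $2$ witnesses in expectation. Define $\Phi=2/\sqrt{w(z)}$ while $z$ is undominated, and $\Phi=0$ afterwards. Initially $\Phi\le2$, and $\Phi$ cannot increase in a round that starts with $z\notin F$.

Consider a round that starts with $z\in F$. Let $c$ be the probability of a witness in $N[z]$, and let $h$ be the probability that $z$ becomes dominated. Step 4 gives

$$h\ge c\sqrt\omega\ge c\sqrt{w(z)}.$$

If $z\notin W$ or $h=1$, then $\mathbb E\Phi'=(1-h)\Phi$. Otherwise $q\le h<1$ by Lemma 2, and

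$$\mathbb E\Phi'=\frac{1-h}{\sqrt{1-q}}\,\Phi\le\sqrt{1-h}\;\Phi\le(1-h/2)\Phi.$$

In every case the expected decrease is at least $h\Phi/2=h/\sqrt{w(z)}\ge c$. The expected sum of the values $c$ is therefore at most $2$. ∎

**Lemma 4.** *Let $K\ge1$, and let $b\ge0$ satisfy $b(V)\le K$. The rounds that start with $z$ dominated and $b(F)\ge1$ put expected charge at most $\ln K+3$ on $N[z]$.*

*Proof.* Call such a round *counted* if $W$ meets $N[z]$. The others put no charge on $N[z]$. In a counted round $z\in A$, so the dual constraint gives $y(N[z]\cap W)\le1$. By Lemma 2, the expected charge on $N[z]$ in this round is at most

$$q+q\sqrt\omega.\tag{4}$$

Let $m$ be the product of the factors $1-q$ over the counted rounds completed so far. We claim that $\omega\le m$ at the start of each counted round. This holds in the first one, where $m=1$. In any counted round, all undominated neighbors of $z$ lie in $F$. By Lemma 2 and induction, those that remain undominated end the round with weight at most $(1-q)m$. Weights never increase, and in the next counted round one of these neighbors has the largest weight on the frontier. This proves the claim.

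*The second term of (4).* Since $q\le2(1-\sqrt{1-q})$,

$$q\sqrt\omega\le q\sqrt m\le2\big(\sqrt m-\sqrt{(1-q)m}\big).$$

Summed over the counted rounds, this telescopes to at most $2$.

*The first term of (4).* Define

$$M=\sum_{u\text{ undominated}}\frac{b(u)}{w(u)},\qquad Z=mM.$$

Each node of $W$ remains undominated with probability at most $1-q$, and its weight is then multiplied by $1-q$. No other weight changes. Hence $\mathbb EM'\le M$. It follows that $\mathbb EZ'\le(1-q)Z$ in counted rounds and $\mathbb EZ'\le Z$ in all other rounds. Moreover, at the start of a counted round,

$$Z\ge m\,b(F)/\omega\ge1.$$

Let $g(t)=t$ for $0\le t\le1$ and $g(t)=1+\ln t$ for $t\ge1$. This function is nonnegative, increasing, differentiable and concave. By Jensen's inequality, $g(Z)$ does not increase in expectation in rounds that are not counted. In a counted round, the tangent at $Z\ge1$ gives

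$$\mathbb E\,g(Z')\le g(Z)+\frac{\mathbb EZ'-Z}{Z}\le g(Z)-q.$$

Initially $Z\le K$. So the expected sum of $q$ over the counted rounds is at most $g(K)=1+\ln K$. ∎

### A.3 Combining the bounds

Let $x^*$ attain $\gamma^*$. Any nonnegative assignment $\mathrm{ch}$ of charges to nodes satisfies

$$\mathrm{ch}(V)\le\sum_u\mathrm{ch}(u)\,x^*(N[u])=\sum_zx^*_z\,\mathrm{ch}(N[z]).\tag{5}$$

For (E2), keep the initial unit and the charges from rounds that start with $b(F)\ge1$. If $v^o\notin N[z]$, Lemmas 3 and 4 give $\mathbb E\,\mathrm{ch}(N[z])\le\ln K+7$. If $v^o\in N[z]$, then $z$ is dominated from the start, and $\mathbb E\,\mathrm{ch}(N[z])\le1+\ln K+3$. Now (5) gives (E2).

For (E1), keep all charges. For each $z$, apply Lemma 4 with $b=\mathbf 1_{N(z)}$ and $K=\Delta$. Once $z$ is dominated, every round that charges $N[z]$ starts with $b(F)\ge1$. So the same calculation gives (E1). Lemma 1 now yields (1) and (2).

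**Running time.** A round that adds no node has $q<1/L$, and hence $q=1-\omega'/\omega$ with $\omega'>0$. It merges the two largest weights on an unchanged frontier. Fewer than $n$ such rounds can occur consecutively, so there are at most $n^2$ rounds.

A new weight is either a copy of $\omega'$ or equals $\omega(1-1/L)$, and in the latter case a node is added. Every weight is thus a product of at most $n$ rationals of polynomial length. The linear programs can be solved in polynomial time, and the random choices can be sampled exactly in expected polynomial time. ∎

## B Proof of Theorem 2

By Lemma 1, it suffices to prove (E1) and (E2). Fix a dominating set $D$ of size $\gamma$.

### B.1 One-hop visibility

**Reaching a high level.** In a round of level $j$, each node of $W$ remains undominated with conditional probability at most $\delta_j$. Hence, given any history up to the start of a round, a node at level $0$ ever reaches level $j$ with probability at most

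$$P_j=\prod_{i<j}\delta_i=2\cdot4^{-j}\cdot2^{-2^j}.$$

In particular, GameExp halts almost surely. Note that $P_j/(p_j\delta_j)=8\cdot2^{-j}$.

**The cost of one round.** Consider a round of level $j$, and let $D_W=\{z\in D:N[z]\cap W\ne\emptyset\}$. Call $z\in D_W$ *old* if it is dominated at the start of the round, and *new* if it becomes dominated during the round. Let $a$ and $\nu$ be the numbers of old and new nodes, and let $T$ be the number of failed trials.

The final trial adds at most $T$ nodes, and each failed trial adds $2p_j$ nodes in expectation. So the expected cost of the round is at most $(1+2p_j)\mathbb ET$.

Let $a_i\le a+\nu$ be the number of dominated nodes of $D_W$ at the start of trial $i$. At most $a+\nu$ trials have $i<a_i$.

Now consider a failed trial with $i\ge a_i$. The set $I=D_W\cap A$ belongs to $\mathcal I$. So with probability at least $p_j\delta_j$, the trial adds a node $u\in W'\setminus N[I]$. Take $z\in D\cap N[u]$, which lies in $D_W$. At the start of the trial, $z\notin X$ because $u$ was undominated, and $z\notin A$ because $u\notin N[I]$. Adding $u$ therefore dominates $z$ for the first time.

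It follows that the expected number of failed trials with $i\ge a_i$ is at most $\mathbb E\nu/(p_j\delta_j)$. Since $p_j\le1$ and $p_j\delta_j\le1/8$, the expected cost of the round is at most

$$(1+2p_j)\Big(a+\mathbb E\nu+\frac{\mathbb E\nu}{p_j\delta_j}\Big)\le(1+2p_j)\,a+\frac{4\,\mathbb E\nu}{p_j\delta_j}.$$

Accordingly, we charge $1+2p_j$ to each old node and $4/(p_j\delta_j)$ to each new node. Conditional on the past, these charges pay for the round in expectation.

**Charges while new.** A node $z\in D$ is new at most once. Let $u_z$ be the first node of $N[z]$ to lie in $F$ at the start of a round, with ties broken in a fixed order. At that moment $u_z$ has level $0$.

Suppose $z$ is new in a round of level $j$. If $z$ starts this round in $F$, its level is at least $j$. Otherwise no node of $N[z]$ is dominated yet, so $u_z$ is still in $F$ and has level at least $j$. The probability that $z$ is new in a round of level $j$ is thus at most $2P_j$. Its expected charge while new is at most

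$$\sum_{j\ge0}\frac{8P_j}{p_j\delta_j}=128.$$

**Charges while old.** When $z$ is old in a round of level $j$, all its undominated neighbors lie in $F$. After the round, each of them is dominated or has level greater than $j$. So $z$ is old at most once per level.

Fix $b$ and $K$ as in (E2). If some round of level $j$ starts with $b(F)\ge1$, then the nodes that ever reach level $j$ have total $b$-value at least $1$. By Markov's inequality, this has probability at most $\min\{1,KP_j\}$.

Let $J=\lceil\log_2\log_2(2K)\rceil$. For $j\ge J$ we have $KP_j\le4^{-j}$. The expected charge to $z$ while old, over the rounds that start with $b(F)\ge1$, is therefore at most

$$\sum_{j\ge0}(1+2p_j)\min\{1,KP_j\}\le4+J+\tfrac43\le\log_2\log_2(2K)+7.$$

Summing both kinds of charge over $D$, and adding $1\le\gamma$ for $v^o$, proves (E2). For (E1), bound the old charges of each $z$ using $b=\mathbf 1_{N(z)}$ and $K=\Delta$. This choice has $b(F)\ge1$ whenever $z$ is old.

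### B.2 Two-hop visibility

Now every edge with an endpoint within distance two of $X$ is visible. In each round, the explorer adds a smallest set $Y$ such that, using visible edges only, $X\cup Y$ is connected and dominates the current frontier $F$.

Let $d(z)$ be the distance from $z$ to $X$. Each $z\in D$ with $N[z]\cap F\ne\emptyset$ has $d(z)\in\{1,2,3\}$. The union of shortest paths from $X$ to these nodes gives a feasible $Y$. So charging $d(z)$ to each such $z$ pays for the round.

If $d(z)\in\{2,3\}$, dominating $F$ decreases $d(z)$. If $d(z)=1$, the round leaves all of $N[z]$ dominated, and $z$ is never charged again. Each $z$ thus pays at most $3+2+1=6$. A node of $D\cap N[v^o]$ pays at most $1$, and can also pay for $v^o$. The final set has at most $6\gamma$ nodes, which gives (E1) and (E2). ∎

## C Proof of Theorem 3

For integers $k\ge2$ and $C\ge3$, call a set system *$(k,C)$-hard* if, for every $s\le Ck$, any collection of at most $s$ sets covers at most a fraction

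$$1-(1-1/k)^s+C^{-2}$$

of the elements.

**Searching a hard system.** Take the network (Section 4.1) of a $(k,C)$-hard system with at least $K$ elements, each belonging to some set. Let $O$ be a uniformly random set of $K$ elements. Put $f(S)=|S\cap O|$, $Q=K$ and $\beta=1/(K+1)$. Then $R=2$ and $\sigma\le2K+1$. Since $(1-\beta)Q>K-1$, the policy must select all of $O$.

Fix the policy's random choices, and list the elements in the order in which they become dominated. Use a fixed order to break ties and to append any elements that are never dominated. The policy learns whether an element lies in $O$ only once it is dominated. Each entry of the list is therefore determined by which earlier entries lie in $O$. Hence the positions of $O$ in the list form a uniformly random $K$-subset.

Elements become dominated only when set nodes are selected. So for $s\le Ck$, the event $|S|\le s$ forces all $K$ positions into the first $1-(1-1/k)^s+C^{-2}$ fraction of the list. Since $t\mapsto t^K$ is $K$-Lipschitz on $[0,1]$,

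$$\Pr[|S|\le s]\le\big(1-(1-1/k)^s\big)^K+KC^{-2}.$$

Summing $\Pr[|S|>s]$ over $0\le s<Ck$ gives

$$\frac{\mathbb E|S|}{k}\ge\frac1k\sum_{s=0}^{Ck-1}\Big[1-\big(1-(1-1/k)^s\big)^K\Big]-\frac KC.$$

As $k\to\infty$, the right side tends to $\int_0^C\big(1-(1-e^{-t})^K\big)\,dt-K/C$. As $C\to\infty$, this tends to $H_K>\lambda$. We can therefore fix $C$ and $k_0$ such that, for all $k\ge k_0$, every policy on such a network has

$$\mathbb E|S|\ge\lambda(k+1)+c+1.\tag{6}$$

The expectation includes the choice of $O$.

**Part (a).** Fix $k\ge k_0$. Let the elements be the $t$-subsets of $\{1,\dots,kt\}$, and let the $i$th set consist of the elements that contain $i$. Any $s$ distinct sets leave uncovered a fraction

$$\binom{kt-s}{t}\Big/\binom{kt}{t}=\prod_{i=0}^{s-1}\Big(1-\frac t{kt-i}\Big).$$

This tends to $(1-1/k)^s$ as $t\to\infty$, so the system is $(k,C)$-hard for large $t$.

Assigning $1$ to $v^o$ and $1/t$ to each set node shows that $\gamma^*\le k+1$. By (6), every policy has $\mathbb E|S|>\lambda\gamma^*+c$ for some fixed $O$.

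**Part (b).** We use the gap theorem of Feige, Lovász and Tetali (2004). For all constants $c_0,\eta>0$, given a set system and an integer $k$, it is NP-hard to distinguish between two cases:

- Some $k$ sets cover all the elements.
- For every $1\le s\le c_0k$, any $s$ sets cover at most a fraction $1-(1-1/k)^s+\eta$ of the elements.

Take $c_0=C$ and $\eta=C^{-2}$. Instances with $k<k_0$, or with an element in no set, can be decided directly in polynomial time. By duplicating all elements equally, we may assume there are at least $K$ of them.

Suppose a policy as in (b) exists. In the first case $\gamma_c\le k+1$, so its expected cost for a random $O$ is at most $\lambda(k+1)+c$. In the second case, (6) applies. These two thresholds differ by $1$, and $|S|\le n$ always holds. Polynomially many independent simulations therefore distinguish the cases with bounded error. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
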